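\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Analysis of Bias in Parsers with Few Scores per Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trees are often extracted from a neural model by computing a few real scores at each position and passing them to a parser. Dyer et al.~(2019) found one such parser to be incomplete and skewed to the right, and suggested scoring either the $O(n)$ gaps between words or the $O(n^2)$ spans. We determine how many scores are needed for a parser to report what the model believes. We measure bias as the worst-case loss of expected F1 relative to the best tree under the model's posterior. The decoding rule is arbitrary, and the scores need only be continuous in the posterior or minimize a convex loss. Over posteriors whose best tree has expected F1 at least $1-\eta$, the least possible bias with $k$ scores per word is $\Theta(\eta^2/k)$, for $k\ge6$ and $n\ge80k/\eta^2$. The lower bound holds for every $k\ge1$. For convex losses that add over rules, the loss of F1 also persists on average: it is $\Omega(k^{-6})$ on long sentences of a suitable grammar with a random lexicon. With continuous or convex scores, the greedy gap parser can lose almost 25 points of F1 on a long sentence with two parses, and zero bias requires almost one score per span.
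\end{abstract}

\section{Introduction}

A popular way to look for syntax in a language model is to read a ``syntactic depth'' off its activations at each position and to turn these numbers into a tree \citep{shen18a,shen19}. The result depends on the parser as well as on the model. \citet{dyer19} showed that the usual parser cannot return most binary trees and prefers right-branching ones, which flatters it on English. They pointed to two repairs: scoring the $n-1$ gaps between words, and scoring all spans. They left open how to find a \emph{linking hypothesis} for either, that is, a rule that derives the scores from the model. They also argued that a method for discovering syntax should be agnostic about the language.

Both repairs make every tree reachable. However, a model of an ambiguous sentence holds a distribution over trees. If two distributions call for different trees but receive the same scores, then the parser's own preferences decide the outcome. We ask how far this can be avoided, when both the linking hypothesis and the parser may be chosen freely.

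We make three contributions. First, we find the exact rate at which bias can be traded against the number of scores, for scores that are continuous in the distribution or minimize a convex loss (\S\ref{sec:parsers}). With $k\ge6$ scores per word and sufficiently long sentences of ambiguity at most $\eta$, the least possible bias is $\Theta(\eta^2/k)$. A parser based on quantiles attains this rate (\S\ref{sec:quantile}), and a topological argument shows that none does better (\S\ref{sec:worst}). Second, for convex losses that add over rules, we show that the failure is not confined to exceptional inputs. It occurs on average when the lexicon of a suitable grammar is drawn at random (\S\ref{sec:typical}). Third, we return to the two repairs (\S\ref{sec:fixes}). For continuous or convex scores, the greedy gap parser has bias at least $1/4-o(1)$, while span scoring has no bias and uses asymptotically the fewest scores with which this is possible.

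\section{Score-Based Parsers}
\label{sec:parsers}

Fix a sentence of $n\ge3$ words. A \emph{span} is an interval $[i,j]$ with $1\le i<j\le n$, other than $[1,n]$. There are $N=\binom n2-1$ spans. We identify a binary tree with its $n-2$ spans, so the unlabeled F1 between $T$ and $T'$ is $|T\cap T'|/(n-2)$.

A \emph{posterior} is a distribution $p$ over trees. Write $\mu_e$ for the probability that the span $e$ is a constituent, and $\mu(T)=\sum_{e\in T}\mu_e$. The best expected F1, and the \emph{regret} of returning $T$, are
\[
F^*(p)=\max_{T'}\frac{\mu(T')}{n-2},\qquad \reg(p,T)=F^*(p)-\frac{\mu(T)}{n-2}.
\]
Running CKY on $\mu$ attains the maximum \citep{goodman96}. We call $1-F^*(p)$ the \emph{ambiguity} of $p$, and write $\mathcal P_\eta$ for the posteriors of ambiguity at most $\eta$. Thus $\mathcal P_1$ contains every posterior.

A parser with $d$ scores consists of a scorer and a decoder. The \emph{decoder} is any Borel map $\psi$ from $\R^d$ to trees. It may use unlimited time and precision. We consider two kinds of scorer.

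\paragraph{Continuous scorers.} The scores are a continuous function $s(p)\in\R^d$, and the regret at $p$ is $\reg(p,\psi(s(p)))$. This is our model of a linking hypothesis. Forget gates, attention weights and hidden states are continuous in the weights of a network, so they are covered whenever the weights vary continuously with the language being modeled. The scorer may see the whole sentence and know $p$ exactly.

\paragraph{Convex scorers.} The scores are fitted with a loss $\ell(u,T)\in[0,\infty)$ that is convex in $u\in\R^d$. With $\risk_p(u)=\E_{T\sim p}\,\ell(u,T)$, the regret at $p$ is
\[
\lim_{\epsilon\downarrow0}\ \max\{\reg(p,\psi(u)):\risk_p(u)\le\inf\risk_p+\epsilon\}.
\]
Zero regret at every $p$ is the usual notion of calibration \citep{ramaswamy16}. An \emph{anchored rule} is a constituent together with its split point. The loss is \emph{additive} if
\[
\ell(u,T)=\ell_0(u)+c(T)+\sum_{\rho}\ell_\rho(u),
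\]
where $\rho$ ranges over the anchored rules of $T$. Squared error on depths is additive, and so is the log loss of a tree CRF whose potentials are linear in $u$.

\medskip
The \emph{bias} of a parser on a set of posteriors is the supremum of its regret there.\footnote{\citet{dyer19} measure bias by feeding a parser random scores. Our definition asks instead whether the parser can respect every posterior when the scores are chosen as well as possible.} A parser has \emph{$k$ scores per word} if $d=kn$, where $k$ is a positive integer. The scores need not be tied to particular words. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and absolute.

\section{A Quantile Parser}
\label{sec:quantile}

There are quadratically many marginals, but they sum to $n-2$. Lay the spans along a line, give each its marginal as mass, and report the points at which the cumulative mass reaches $1/k,2/k,\dots$. Counting the points that fall on a span estimates its marginal to within $1/k$, and CKY can be run on these counts. A smoothed version of this scheme gives the first part of the following result.

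\begin{prop}\label{prop:upper}
For every $n\ge3$ and $k\ge1$, some parser with $k$ scores per word has bias at most $2/k$ on all posteriors. For every $k\ge6$ and $0<\eta\le1$, some such parser has bias at most $C\eta^2/k$ on $\mathcal P_\eta$. In both cases the scores are the unique minimizer of an additive convex loss and are continuous in $p$, and the bound holds under both definitions of regret.\footnote{All proofs are in Appendix~\ref{app:proofs}.}
\end{prop}

The second parser saves a factor of $\eta$ twice. It spends its quantiles on the uncertain mass only, and its errors affect only the uncertain spans. Doing so requires first finding out which spans are nearly certain. We show that both stages can be carried out by one convex loss.

\section{Analysis of Score-Based Parsers}
\label{sec:analysis}

Both lower bounds in this section use one family of posteriors. The sentence is divided into $B$ blocks. The tree of a block grows outward from its middle word, one neighbor at a time. There are $R$ equally likely ways, called \emph{tracks}, of pairing words on the left with words on the right. Each track has $L$ \emph{sites}. At a site $f$, the current constituent $X$ and its neighbors $a,b$ are bracketed as
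\[
((a\ X)\ b)\ \text{ with probability }\tfrac{1+h_f}2,\qquad (a\ (X\ b))\ \text{ with probability }\tfrac{1-h_f}2 .
\]
The vector $h\in[-1,1]^{BRL}$ of local branching preferences determines a posterior $p_h$. These are posteriors of a probabilistic context-free grammar (PCFG) in which only the lexical probabilities depend on $h$. Appendix~\ref{app:family} gives the details.

\subsection{Unavoidable bias}
\label{sec:worst}

A tree drawn from $p_h$ uses one track per block, but any of the tracks may turn out to be best. The Borsuk--Ulam theorem shows that $d$ continuous scores cannot follow them all. There is always an $h$, with all but $d$ coordinates equal to $\pm1$, such that $p_h$ and $p_{-h}$ receive identical scores. The two posteriors have opposite branching preferences, and the decoder must give them the same tree.

\begin{prop}\label{prop:lower}
Let $k\ge1$, $0<\eta\le1$ and $n\ge80k/\eta^2$. Every parser with $k$ scores per word and a continuous or convex scorer has bias at least
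\[
\frac{\eta^2}{144\,k}
\]
on $\mathcal P_\eta$. Its bias on all posteriors is at least $\frac1{32k}\cdot\frac{n-32k-4}{n-2}$.
\end{prop}

Props.~\ref{prop:upper} and~\ref{prop:lower} together give the rate $\Theta(\eta^2/k)$. In particular, on long sentences, $\Theta(1/\epsilon)$ scores per word are necessary and sufficient for a small bias $\epsilon$ on all posteriors. Since the decoder is arbitrary, the lower bound also applies to any probe of $k$-dimensional word representations that vary continuously with the posterior. A bias of $\Omega(1/k)$ already arises on the posteriors of PCFGs with $O(k^2)$ nonterminals, however long the sentence (\S\ref{app:lower}).

\subsection{Bias on typical lexicons}
\label{sec:typical}

Prop.~\ref{prop:lower} chooses the posterior after seeing the parser, so one might hope that the bad posteriors are rare. For additive convex losses they are not.

\begin{prop}\label{prop:typical}
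There are constants $C_0,c>0$ with the following property. Let $k\ge1$, $R=L=\lceil C_0k^{2.2}\rceil$, $n\ge6R+1$ and $B=\lfloor n/(6R+1)\rfloor$. Draw the numbers $h_f+\frac12$ independently from $\mathrm{Beta}(\alpha,\alpha)$, where $\alpha=1+R^{2.2}/2$. For every parser with $k$ scores per word and an additive convex scorer, the expected regret at $p_h$ is at least $c\,k^{-6}$.
\end{prop}

The loss and the decoder may be tailored to the grammar and to the distribution of its lexicon. The bound does not decrease with $n$. We do not claim that its exponent is optimal.

The main step of the proof describes what the minimizer of the loss reveals about $h$. Given the minimizer, $h$ is nearly Gaussian, with reduced variance in at most $d$ directions. These directions may depend on the minimizer, but there are too few of them to reveal the value of the best track.

\section{The Proposed Fixes}
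\label{sec:fixes}

The \emph{gap decoder} takes one score per gap and recursively splits each constituent at its highest-scoring gap, choosing the leftmost in case of ties \citep{shen18b}. Prop.~\ref{prop:lower} already gives it a bias of about three points of F1 on long sentences. In fact its bias is much larger, and two readings of a sentence are enough to expose it.

\begin{prop}\label{prop:gap}
For even $n\ge4$ there are two trees such that, with any continuous or convex scorer, the gap decoder has bias at least $\frac14-\frac2{n-2}$ on the posteriors supported on these trees.
\end{prop}

Span scoring has no such defect. The marginals are continuous in $p$ and minimize squared error, and CKY decodes them without regret. The next result shows that almost none of these $N$ scores can be spared.

\begin{prop}\label{prop:exact}
A parser with a continuous or convex scorer that has zero bias on all posteriors uses at least $\binom{n-1}2=N-(n-2)$ scores.
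\end{prop}

\section{Related Work}

\citet{li20} separate experimentally the branching bias due to parsers, features and language models. The closest theoretical work on parsing is by \citet{li21}. They prove that gap scores computed from limited context cannot represent the most likely parses of some PCFGs, while unrestricted gap scores can represent those of any PCFG. Our lower bounds allow full context, and concern expected F1 under continuous or convex scoring. \citet{corro23} shows that particular separable losses for structured prediction are inconsistent.

\citet{ramaswamy16} introduced the least dimension of an exactly calibrated convex loss. Their lower bound method, extended by \citet{finocchiaro21}, could also be used for the convex case of Prop.~\ref{prop:exact}. \citet{zhang26a,zhang26b} bounds this dimension for multi-label F1 and Jaccard losses, and gives approximate surrogates for the latter. \citet{nueve24} trade dimension against low-noise assumptions in classification. The idea of estimating probabilities coarsely from a vector of quantiles is due to \citet{agarwal15}, and the first part of Prop.~\ref{prop:upper} adapts it to span marginals.

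The use of the Borsuk--Ulam theorem against continuous encodings comes from approximation theory \citep{devore89}, and we use the parametrization of step functions in \citet{pinkus76}. The change of variables in the proof of Prop.~\ref{prop:typical} is the one used for objective perturbation by \citet{chaudhuri11}.

\section{Discussion}

Gap scores and span scores can express the same trees, but they differ in what they can convey about an uncertain model. The least bias of a compact representation is quadratic in the model's ambiguity. This is compatible with the success of supervised parsers that predict a few tags per word \citep{kitaev20}. It calls for more caution in unsupervised parsing, where posteriors may be diffuse and the purpose of extracting a tree is to learn what the model knows.

Our results have limits. The hard grammars are artificial, and we make no claim about the size of the effect in any natural language. The lower bounds do not cover parsers that compute new scores after making discrete decisions. For continuous scorers they are necessarily statements about the worst case. Indeed, take gap scores that encode the best tree and multiply them by its lead over the runner-up. The result is continuous and fails only where the best tree is tied. Prop.~\ref{prop:typical} shows that additive convex losses cannot confine their failures in this way. The optimal rate on random lexicons remains open.

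\appendix

\section{Details of the Construction}
\label{app:family}

\paragraph{The posteriors.} Let $A=2R+L$ and $n\ge B(2A+1)$. The sentence begins with $B$ blocks of $2A+1$ words. The blocks and any remaining words are joined by a fixed right-branching tree.

Within a block, the lattice point $(i,j)\in\{0,\dots,A\}^2$ stands for the middle word together with $i$ words to its left and $j$ to its right. Its \emph{level} is $i+j$. A monotone lattice path from $(0,0)$ to $(A,A)$ describes a tree of the block. For $0\le t<R$, track $t$ consists of the points
\[
r_{t,l}=(2t+1+l,\ 2R-2t-1+l),\qquad 0\le l\le L.
\]
For $1\le l\le L$, the site $f=(t,l)$ offers two routes from $r_{t,l-1}$ to $r_{t,l}$, through $e_f^+=r_{t,l-1}+(1,0)$ or through $e_f^-=r_{t,l-1}+(0,1)$. There are $D=BRL$ sites in all.

To sample from $p_h$, do the following independently in each block. Choose $t$ uniformly. At each site $f$ of track $t$, pass through $e_f^\pm$ with probability $(1\pm h_f)/2$. Choose uniformly one of the two predecessors of $r_{t,0}$, and join it to $(0,0)$ by a uniformly random monotone path. Likewise choose one of the two successors of $r_{t,L}$ and join it to $(A,A)$.

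\paragraph{Marginals.} The predecessor of $r_{t,0}$ is uniform on the $2R$ points of level $2R-1$. A uniformly random path back to the origin moves from $(i,j)$ to $(i-1,j)$ with probability $i/(i+j)$. So if it is uniform on level $q$, it visits a given point $(i,j)$ of level $q-1$ with probability
\begin{equation}\label{eq:uniform}
\frac{(i+1)+(j+1)}{q(q+1)}=\frac1q .
\end{equation}
All levels below the tracks are therefore uniform, and by symmetry so are those above. Each $r_{t,l}$ has marginal $1/R$. The points $e_f^\pm$ are distinct and have marginals $(1\pm h_f)/(2R)$. Thus at $h=0$ each level is uniform on its support, and every positive marginal is at least $1/(2R)$. The probability of each lattice edge, and hence of each anchored rule, is affine in $h$.

\paragraph{Regret.} Let $T$ be any tree of the sentence. It contains at most one point on each level of a block, because two such points are crossing spans. Put $y_f(T)=\one[e_f^+\in T]-\one[e_f^-\in T]$, and use a subscript $b$ for restriction to block $b$. The contribution to $\mu(T)$ of the levels $1,\dots,2A-1$ of this block is
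\[
V_0-\Delta_b(T)+\frac{\ip{h_b}{y_b(T)}}{2R}.
\]
Here $V_0$ is the sum over these levels of the positive marginal value at $h=0$. The deficit $\Delta_b(T)$ is the same sum over the levels on which $T$ has no point of the support at $h=0$.

The vector $y_b(T)$ has at most $L$ nonzero entries. If $\Delta_b(T)\ne0$, then $\Delta_b(T)\ge1/(2R)$. If $\Delta_b(T)=0$, then $T$ follows a single track, since the only track points adjacent to $e_{(t,l)}^\pm$ are $r_{t,l-1}$ and $r_{t,l}$. In that case $y_b(T)$ is a \emph{track vector}: it is $\pm1$ on one track and zero elsewhere. Every track vector occurs with zero deficit. Define
\[
M(h_b)=\max_{\text{track vectors }y}\ip{h_b}{y}=\max_t\sum_{f\in\text{track }t}|h_f| .
\]
The blocks can be optimized separately while keeping the fixed spans, and all other spans have marginal zero. Hence
\begin{equation}\label{eq:regret}
(n-2)\reg(p_h,T)\ \ge\ \sum_b\max\Big\{0,\ \Delta_b(T)+\frac{M(h_b)-\ip{h_b}{y_b(T)}}{2R}\Big\}.
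\end{equation}

\paragraph{The grammar.} At $h=0$, the path read downward from $(A,A)$ is a Markov chain. Take a nonterminal $X_{i,j}$ for each of its $O(R^2+RL)$ states. Give the rules $X_{i,j}\to P\,X_{i-1,j}$ and $X_{i,j}\to X_{i,j-1}\,P$ its transition probabilities, and add $X_{0,0}\to P$. At each site of track $t$, in the rule that attaches the left word on the route through $e^\pm$, replace $P$ by a preterminal $P_t^\pm$. The start symbol has four equally likely rules, $S\to X_{A,A}\,S\mid X_{A,A}\mid \#\,S\mid\#$.

Apart from $\#$, the words are pairs $(w,\epsilon)$ with $1\le w\le W$ and $\epsilon=\pm1$. The preterminal $P$ emits them uniformly. The preterminal $P_t^\pm$ emits $(w,\epsilon)$ with probability $(1\pm\epsilon\theta_{w,t})/(2W)$, where $\theta_{w,t}\in[-1,1]$.

Consider a sentence of $B(2A+1)$ words with distinct $w$, followed by copies of $\#$. The probability of a parse is proportional to its probability under $p_0$ times a factor $1\pm h_f$ for each site it visits. Here $h_f=\epsilon\theta_{w,t}$, and $(w,\epsilon)$ is the left word at $f$. The posterior is therefore $p_h$. Different sites use different entries of $\theta$, so every $h$ occurs. If the entries of $\theta$ are drawn independently from a symmetric law, so are those of $h$.

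\section{Proofs of Propositions}
\label{app:proofs}

We write $|\cdot|$ for the Euclidean norm of a vector. The second part of \S\ref{app:lower} transfers lower bounds from continuous to convex scorers, and is reused for Props.~\ref{prop:gap} and~\ref{prop:exact}.

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\Phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Psi_j(z)=\int_{-\infty}^z\Phi(y-j+1)\,dy$. For $\gamma,\delta>0$, nonnegative weights $w_1,\dots,w_J$ and $v\in\R^q$, define
\[
K(v;w)=\sum_{t=1}^q\Big(\frac\gamma2v_t^2+\sum_jw_j\Psi_j(v_t)-t\delta v_t\Big).
\]
This is affine in $w$ and $\gamma$-strongly convex in $v$. Its minimizer solves $F(v_t)=t\delta$, where $F(z)=\gamma z+\sum_jw_j\Psi_j'(z)$ is strictly increasing.

Let $c_j(v)$ count the coordinates of $v$ in $(j-1,j]$. For $v$ near the minimizer, coordinate $t$ is counted if $t\delta$ lies in the open interval from $F(j-1)$ to $F(j)$. It is not counted if $t\delta$ lies outside the closed interval. The interval has length $w_j+\gamma$. So, near the minimizer,
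\begin{equation}\label{eq:count}
|\delta c_j(v)-\gamma-w_j|\le\delta\qquad\text{whenever }F(j)\le q\delta .
\end{equation}

Both decoders run CKY on estimates $\hat\mu$ of the marginals. Suppose each estimate is within $\beta$, the output is $T$, and $T^*$ is optimal. The errors on shared spans cancel, so
\begin{equation}\label{eq:plugin}
\reg(p,T)\le2\beta\,\frac{|T^*\setminus T|}{n-2}.
\end{equation}
Both losses below are strongly convex. Hence they can be made nonnegative by adding a constant, their minimizers are continuous in $p$, and approximate minimizers converge to the minimizer. It suffices to bound the regret near the minimizer.

\paragraph{Part 1.} Number the spans $1,\dots,N$. Use the loss $K(v;\one_T)$ with $q=kn$, $\delta=1/k$ and $\gamma=1/N$. Its expectation is $K(v;\mu)$, and $F(N)=n-1\le q\delta$. With $\hat\mu_j=\delta c_j-\gamma$, Eqs.~\eqref{eq:count} and~\eqref{eq:plugin} give regret at most $2/k$.

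\paragraph{Part 2.} Let $K_1(u;\one_T)$ be the loss of Part~1 with five scores per word, and let $u(p)$ minimize its expectation. Since $u(p)$ determines each marginal to within $1/5$, the compact sets $\{u(p):\mu_j\le1/4\}$ and $\{u(p):\mu_j\ge3/4\}$ are disjoint. Choose a smooth, compactly supported $\omega_j:\R^{5n}\to[0,1]$ that is $1$ near the first set and $0$ near the second. Define nonnegative weights $w(u,T)$ by
\[
w_j=\omega_j(u)\one[j\in T],\qquad w_{N+j}=(1-\omega_j(u))\one[j\notin T],\qquad w_{2N+1}=N-\sum_{j\le2N}w_j .
\]
Let $K_2$ be $K$ with $q=(k-5)n$, $\delta=6\eta/(k-5)$ and $\gamma=\eta/N$. The loss is
\[
\ell((u,v),T)=\Lambda K_1(u;\one_T)+K_2(v;w(u,T)).
\]
It is affine in $\one_T$, and so is additive.

The second term depends on $u$ only through the products $w_j(u,T)\,(\Psi_j-\Psi_{2N+1})(v_t)$ for $j\le2N$. Both factors are bounded, as are their first two derivatives. Thus its gradient in $u$, and the $uu$ and $uv$ blocks of its Hessian, are bounded. Its $vv$ block is at least $\gamma I$. Since $K_1$ is strongly convex, $\ell$ is jointly strongly convex for large $\Lambda$.

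Let $(u,v)$ minimize the expected loss. The gradient bound shows that $u\to u(p)$ as $\Lambda\to\infty$, uniformly in $p$. Fix $\Lambda$ so large that $\omega_j(u)=1$ whenever $\mu_j\le1/4$, and $\omega_j(u)=0$ whenever $\mu_j\ge3/4$. The vector $v$ minimizes $K_2(\cdot\,;\bar w)$, where $\bar w=\E\,w(u,T)$. We have
\[
\bar w_j+\bar w_{N+j}\le3\min(\mu_j,1-\mu_j),\qquad \bar w_j-\bar w_{N+j}+1-\omega_j(u)=\mu_j .
\]
For $p\in\mathcal P_\eta$,
\[
\sum_j\min(\mu_j,1-\mu_j)\le\sum_{j\in T^*}(1-\mu_j)+\sum_{j\notin T^*}\mu_j\le2\eta(n-2).
\]
Hence $F(2N)\le2\eta+6\eta(n-2)\le q\delta$. By \eqref{eq:count}, the estimates $\hat\mu_j=\delta(c_j-c_{N+j})+1-\omega_j(u)$ have error at most $3\delta$ near the minimizer.

Finally, $\mu(T)+\mu(T^*)\le n-2+|T\cap T^*|$ gives $|T^*\setminus T|/(n-2)\le2\eta+\reg(p,T)$. So \eqref{eq:plugin} yields $\reg\le6\delta(2\eta+\reg)$. If $\delta\le1/12$, the regret is at most $24\delta\eta=144\eta^2/(k-5)$. Otherwise $\eta>(k-5)/72$. Then $\eta^2/k$ is bounded below by a constant, and the claim follows from $\reg\le1$. \qed

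\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\paragraph{Part 1: continuous scorers.} Take the family of Appendix~\ref{app:family} with $D>d$. For $z$ on the unit sphere $S^d\subset\R^{d+1}$, cut $[0,D]$ into consecutive intervals of lengths $Dz_0^2,\dots,Dz_d^2$. Consider the step function equal to $\operatorname{sign}z_i$ on the $i$th interval, and let $h_f(z)$ be its integral over $[f-1,f]$. The map $z\mapsto h(z)\in[-1,1]^D$ is continuous and odd. There are at most $d$ cuts, so at least $D-d$ coordinates of $h(z)$ are $\pm1$.

The Borsuk--Ulam theorem says that a continuous map $S^d\to\R^d$ takes the same value at some pair of antipodal points. So for some $h=h(z)$, the posteriors $p_h$ and $p_{-h}$ receive the same scores and the same tree $T$. Apply \eqref{eq:regret} to both, keep the second entry of each maximum, and average. The inner products cancel, and $M(h_b)\ge\|h_b\|_1/R$. One of the two regrets is therefore at least
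\begin{equation}\label{eq:bu}
\frac{D-d}{2R^2(n-2)} .
\end{equation}

For the first claim take
\[
B=1,\qquad R=\lceil8k/\eta\rceil\le9k/\eta,\qquad L=\lfloor(\eta(n-2)-4R+1)/2\rfloor .
\]
All but $2A-1\le\eta(n-2)$ spans of a sampled tree are fixed. So the block fits in the sentence and $p_h\in\mathcal P_\eta$. The assumption on $n$ gives $\eta n\ge8R+6$, whence $L\ge\eta n/4$ and $D=RL\ge2d$. Thus \eqref{eq:bu} is at least $L/(4Rn)\ge\eta^2/(144k)$.

For the second claim take $B=1$, $R=4k$ and $L=\lfloor(n-16k-1)/2\rfloor$. Then $D-d\ge k(n-32k-4)$, as required.

For the remark about small grammars take $R=L=28k$, $n\ge6R+1$ and $B=\lfloor n/(6R+1)\rfloor$. Then $D\ge nR/14=2d$, and \eqref{eq:bu} is at least $1/(56R)$.

\paragraph{Part 2: convex scorers.} Fix a decoder and a compact set $\mathcal P$ of posteriors. Suppose that every continuous scorer has regret at least $\beta$ somewhere on $\mathcal P$. We show that every convex scorer does too.

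For $\lambda>0$, the minimizer of $\risk_p(u)+\lambda|u|^2$ is unique and continuous in $p$. So there is a $p_\lambda\in\mathcal P$ whose minimizer $u_\lambda$ satisfies $\reg(p_\lambda,\psi(u_\lambda))\ge\beta$. Let $\lambda\to0$ along a sequence on which $p_\lambda\to p$ and $\psi(u_\lambda)=T$ is constant. Then $\reg(p,T)\ge\beta$. There are finitely many trees, so $p\le(1+o(1))p_\lambda$ coordinatewise. Since $\ell\ge0$, for every fixed $v$,
\[
\risk_p(u_\lambda)\le(1+o(1))\,\risk_{p_\lambda}(u_\lambda)\le(1+o(1))\big(\risk_{p_\lambda}(v)+\lambda|v|^2\big)\longrightarrow\risk_p(v).
\]
Thus $\risk_p(u_\lambda)\to\inf\risk_p$, and the regret at $p$ is at least $\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}

Put $a=R^{1.1}$ and $x=2ah$. By choosing $C_0$ large we may assume that $R$ is large. Note that $D=BR^2$ and $d=kn\le14kBR\le D$. The coordinates of $x$ are independent, with density on $(-a,a)$ proportional to
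\[
(1-y^2/a^2)^{a^2/2}=e^{-y^2/2-\kappa(y)},\qquad \kappa''(y)=\frac{1+y^2/a^2}{(1-y^2/a^2)^2}-1\ge0 .
\]
Since $x_f^2/a^2$ has law $\mathrm{Beta}(1/2,\,1+a^2/2)$, beta integrals give
\begin{equation}\label{eq:prior}
\E x_f^2=\frac{a^2}{a^2+3}\le1,\qquad\E\kappa''(x_f)=\frac3{a^2-2}.
\end{equation}
The normalized density is at most $Ce^{-y^2/2}$.

\paragraph{Part 1: the law of $x$ given the scores.} Let $\risk^\lambda_x$ be the convolution of $\risk_{p_h}$ with a smooth symmetric probability density supported in the ball of radius $\lambda$. It is smooth and convex, is at least $\risk_{p_h}$, and converges to it pointwise as $\lambda\to0$. Let $z$ be an independent standard Gaussian in $\R^d$, and let $u$ minimize $\risk^\lambda_x(u)+\lambda|u-z|^2/2$.

Comparison with any fixed point shows that $\risk_{p_h}(u)\to\inf\risk_{p_h}$ as $\lambda\to0$, for each $(x,z)$. By the reverse Fatou lemma, it suffices to bound $\E\reg(p_h,\psi(u))$ from below uniformly in $\lambda$. Fix $\lambda$.

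For each $x$, the relation $z=u+\nabla\risk_x^\lambda(u)/\lambda$ is a diffeomorphism of $\R^d$, with Jacobian matrix $H=I+\nabla^2\risk_x^\lambda(u)/\lambda$. The loss is additive and rule probabilities are affine in $h$. So for fixed $u$ we can write
\[
z=z_0+Gx,\qquad H=H_0+\sum_fx_fH_f,
\]
where $G$ is a $d\times D$ matrix. By change of variables, the density of $x$ given $u$ is proportional to
\begin{equation}\label{eq:conditional}
\exp\big(-\tfrac12|x|^2-\tfrac12|z_0+Gx|^2-V(x)\big),\qquad V(x)=\sum_f\kappa(x_f)-\log\det H .
\end{equation}

Let $\tilde H_f=H^{-1/2}H_fH^{-1/2}$. The Hessian of $-\log\det H$ is the Gram matrix $(\tr\tilde H_f\tilde H_{f'})_{f,f'}$, so $V$ is convex. Moreover, $H$ is positive definite on all of $[-2a,2a]^D$, since every such point describes a posterior. For $x\in(-a,a)^D$ and any signs $\epsilon_f$, positivity at $x\pm a\epsilon$ shows that $\sum_f\epsilon_f\tilde H_f$ has operator norm at most $1/a$. Averaging its squared Frobenius norm over the signs gives $\sum_f\tr\tilde H_f^2\le d/a^2$. With \eqref{eq:prior}, the quantity $\zeta(u)=\E[\tr\nabla^2V\mid u]$ therefore satisfies
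\begin{equation}\label{eq:zeta}
\E\zeta\le5D/a^2=5BR^{-0.2}.
\end{equation}

\paragraph{Part 2: a Gaussian approximation.} We use two standard facts. A density proportional to $e^{-|\xi|^2/2-U(\xi)}$ on a convex set, with $U$ convex, has covariance $\Sigma\preceq I$ \citep{brascamp76}. Also, if $\nu_0$ is Gaussian with identity covariance, then a law $\nu$ can be coupled to $\nu_0$ with mean squared distance at most $2\,\mathrm{KL}(\nu\|\nu_0)\le\E_\nu|\nabla\log(d\nu/d\nu_0)|^2$ \citep{talagrand96,gross75}. The latter inequality applies when the square root of the density is $C^1$, as it is here.

Condition on $u$. Let $S=(I+G^\top G)^{-1/2}$ and $Q=I-S$. Then $0\preceq Q\preceq I$, and $Q$ has rank at most $d$. By \eqref{eq:conditional}, $\xi=S^{-1}x$ has a density of the above form, with $U(\xi)$ equal to $V(S\xi)$ plus an affine function. In particular $\E\tr\nabla^2U\le\zeta(u)$.

Let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\xi$. The density vanishes to high order at the boundary of its support, so integration by parts gives
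\[
\E|\xi+\nabla U|^2=D+\E\tr\nabla^2U,\qquad \E\ip{\xi+\nabla U}{\xi-\bar\xi}=D .
\]
With $\nu$ the law of $\xi$ and $\nu_0=\mathcal N(\bar\xi,I)$, it follows that
\[
0\le\E\Big|\nabla\log\frac{d\nu}{d\nu_0}\Big|^2=\E|\xi+\nabla U-(\xi-\bar\xi)|^2=\E\tr\nabla^2U-\tr(I-\Sigma).
\]
Since $\Sigma\preceq I$, both this quantity and $\tr(I-\Sigma)$ are at most $\zeta(u)$.

We draw two conclusions. Write $\bar x=\E[x\mid u]$. First, we can construct a vector $g$ that is standard Gaussian given $u$, and hence independent of $u$, such that
\[
x'=\bar x+g-Qg\quad\text{satisfies}\quad\E|x-x'|^2\le\E\zeta .
\]
By \eqref{eq:zeta} and Cauchy--Schwarz,
\begin{equation}\label{eq:close}
\sqrt R\,\sum_b\E|x_b-x'_b|=O(BR^{0.4}).
\end{equation}
Second, the conditional covariance $S\Sigma S$ of $x$ has trace at least $\tr S^2-\tr(I-\Sigma)\ge D-d-\zeta(u)$. As $\E|x|^2\le D$,
\begin{equation}\label{eq:mean}
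\E|\bar x|^2\le d+5B .
\end{equation}

The same argument without conditioning couples $x$ to a standard Gaussian, with the bound \eqref{eq:close}. The function $M$ is $\sqrt R$-Lipschitz, so
\begin{equation}\label{eq:samemean}
\sum_b\E M(x'_b)\le\sum_b\E M(g_b)+O(BR^{0.4}).
\end{equation}

\paragraph{Part 3: the value of the best track is nearly independent of the scores.} Let $y_b^*$ be the track vector that attains $M(g_b)$. Then
\[
M(x'_b)\ge M(g_b)+Z_b,\qquad Z_b=\ip{\bar x_b}{y_b^*}-\ip{(Qg)_b}{y_b^*}.
\]
We bound $Z_b$ conditionally on $u$. For a site $f$ of block $b$, let $I_f$ indicate that $f$ is on the best track. Write $g_f=\epsilon_f|g_f|$, so that $y^*_f=I_f\epsilon_f$. The $I_f$ depend only on the absolute values, which are independent of the signs, and $\E I_f=1/R$.

We claim that $\E I_fg_{f'}^2\le3/R$ for every site $f'$. If $f'$ is in another block, the value is $1/R$. If it is on another track of the same block, symmetry among the $R-1$ tracks not containing $f'$ bounds it by $1/(R-1)$. If it is on the track of $f$, symmetry bounds it by $R^{-2}$ times the expected maximum of $R$ chi-squared variables with $R$ degrees of freedom. Each of these has mean $R$ and variance $2R$, so the expected maximum is at most $R+\sqrt{2R^2}\le3R$.

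Put $\tau_b=\sum_{f\in b}Q_{ff}$. Averaging over signs gives $\E\ip{\bar x_b}{y_b^*}^2=|\bar x_b|^2/R$. Next,
\[
\ip{(Qg)_b}{y_b^*}=\sum_{f\in b}I_fQ_{ff}|g_f|+\sum_{f\in b}\sum_{f'\ne f}I_fQ_{ff'}|g_{f'}|\epsilon_f\epsilon_{f'} .
\]
By the claim and Cauchy--Schwarz, the first sum has mean at most $\sqrt3\,\tau_b/R$. The products of signs are orthogonal for distinct unordered pairs. So the second sum has second moment at most $(6/R)\sum_{f\in b}\sum_{f'}Q_{ff'}^2\le6\tau_b/R$, where we used $Q^2\preceq Q$. Hence
\[
\E\big[|Z_b|\ \big|\ u\big]\le C\big(1+(|\bar x_b|^2+\tau_b)/R\big).
\]
Now $\sum_b\tau_b\le d$, so \eqref{eq:mean} gives $\sum_b\E|Z_b|=O(kB)$. The negative part of $M(x_b')-M(g_b)$ is at most $|Z_b|$, and the sum of the means of these differences is bounded by \eqref{eq:samemean}. Therefore
\begin{equation}\label{eq:independent}
\sum_b\E|M(x'_b)-M(g_b)|=O\big(B(k+R^{0.4})\big).
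\end{equation}

\paragraph{Part 4: the value of the best track fluctuates.} We show that for every real $r$,
\begin{equation}\label{eq:spread}
\E|M(g_b)-r|\ge c\sqrt R/\log R .
\end{equation}
Let $Y=\|g'\|_1$ for a standard Gaussian $g'\in\R^R$. Write $\varphi$ for its density and $\bar F(y)=\Pr(Y>y)$. Differentiating $\Pr(\sigma Y>y)$ at $\sigma=1$ gives
\[
y\varphi(y)=\E\big[(|g'|^2-R)\one[Y>y]\big].
\]
For $q\ge2$, the $L^q$ norm of a quadratic polynomial in Gaussians is at most $q-1$ times its $L^2$ norm \citep[Ch.~5]{janson97}. H\"older's inequality with $q=\log R$ thus gives $\varphi(y)\le CqR^{-1/2}\bar F(y)^{1-1/q}$ for $y\ge R/2$.

The variable $M(g_b)$ is the maximum of $R$ independent copies of $Y$, so its density is $R\varphi(1-\bar F)^{R-1}$. Since $\bar F(1-\bar F)^{R-1}\le1/R$, on $[R/2,\infty)$ this density is at most $CqR^{1/q-1/2}=O(\log R/\sqrt R)$. By Chebyshev's inequality, $\Pr(M(g_b)<R/2)\le1/2$. So every interval of length $c\sqrt R/\log R$ has probability at most $3/4$, which proves \eqref{eq:spread}.

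\paragraph{Part 5: regret.} Let $T=\psi(u)$. Put $\hat y_b=y_b(T)$ if $\Delta_b(T)=0$, and $\hat y_b=0$ otherwise. Let $\rho_b=M(x_b)-\ip{x_b}{\hat y_b}$, which lies in $[0,2aR]$. By \eqref{eq:close} and \eqref{eq:independent},
\[
\sum_b\E\big|M(g_b)-\ip{x'_b}{\hat y_b}\big|\le\sum_b\E\rho_b+O\big(B(k+R^{0.4})\big).
\]
Given $u$, the quantity $\ip{x'_b}{\hat y_b}$ is the constant $\ip{\bar x_b}{\hat y_b}$ plus an odd function of $g$, while $M(g_b)$ is even. Averaging over $g$ and $-g$ shows that the $b$th term on the left is at least $\E|M(g_b)-\ip{\bar x_b}{\hat y_b}|$. Since $g$ is independent of $u$, \eqref{eq:spread} applies to it. We have $k\le R^{5/11}$ and $5/11<1/2$, so for large $R$,
\[
\sum_b\E\rho_b\ge cB\sqrt R/\log R .
\]

Suppose that $\|x_b\|_\infty\le2a/R$. Then $|\ip{h_b}{y_b(T)}|\le1$, so a nonzero deficit cancels any gain from this term. The $b$th term of \eqref{eq:regret} is then at least $\rho_b/(4aR)$. The supposition fails with probability at most $CR^2e^{-2R^{0.2}}$, and this event contributes at most $1$ to $\E\rho_b$. As $n\le14BR$,
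\[
\E\reg(p_h,T)\ge\frac{\sum_b(\E\rho_b-1)}{4aRn}\ge\frac{c}{R^{2.6}\log R}.
\]
Since $2.2\times2.6<6$, this is $\Omega(k^{-6})$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $n=2m$. The tree $T_0$ has two left-branching halves, and $T_1$ is center-embedded:
\begin{align*}
T_0&=\{[1,j]:2\le j\le m\}\cup\{[m+1,j]:m+2\le j\le2m\},\\
T_1&=\{[m+1-l,\,m+l],\ [m+1-l,\,m+l+1]:1\le l<m\}.
\end{align*}
Call $[i,j]$ \emph{blocking} if $2\le i\le m<j$ and $i+j\le2m+2$. Every span of $T_1$ is blocking. A tree that contains a blocking span has at most $(i-2)+(j-m-1)\le m-1$ spans of $T_0$.

Let $s_i$ score the gap after word $i$, with $s_0=s_n=\infty$. A constituent $[i,j]$ of the output satisfies $\max_{i\le l<j}s_l\le s_{i-1}$ and $\max_{i\le l<j}s_l<s_j$. Call it \emph{stable} if both inequalities are strict. A stable constituent remains in the output under small changes of the scores. An unstable one has $s_{i-1}<s_j$, so it is a right child. Following parents, every constituent is contained in a stable one with the same right end.

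Consider a continuous scorer on the posteriors that give $T_1$ probability $t$ and $T_0$ probability $1-t$. Say that $t$ has \emph{type 0} if the output has at least $m+1$ spans of $T_0$, and \emph{type 1} if it has at least three spans of $T_1$.

Suppose $t$ has type 0. Among the spans of $T_0$ in the output, only the longest one beginning at $m+1$ can be a right child. So at least $m$ of them are stable. No point of a neighborhood of $t$ then has a blocking span in its output, and none has type 1.

Suppose $t$ has type 1. At most two spans of $T_1$ share a right end, so the output contains spans $[i,j]\subset[i',j']$ of $T_1$ with $j<j'$. It also contains a stable span $[i'',j]\supseteq[i,j]$. This span must lie inside $[i',j']$, so $2\le i'\le i''\le i$, and it is blocking. Hence no point of a neighborhood of $t$ has type 0.

If $t=0$ does not have type 0, its regret is at least $\frac12-\frac1{n-2}$. If $t=1$ does not have type 1, its regret is at least $1-\frac2{n-2}$. Otherwise, since $[0,1]$ is connected, some $t$ has neither type. Its regret is at least
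\[
\max(t,1-t)-\frac{(1-t)m+2t}{2m-2}\ \ge\ \frac14-\frac2{n-2}.
\]
Part~2 of \S\ref{app:lower} gives the claim for convex scorers. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

A \emph{chain} is a tree with one span of each length $2,\dots,n-1$. Choose a word uniformly, and attach the other words to it one at a time, interleaving the left and right attachments uniformly at random. The resulting posterior $p^\circ$ gives every chain positive probability. Apply \eqref{eq:uniform} to the numbers of words missing on the left and on the right. It shows that each span of length $l$ has marginal $1/(n-l+1)$, which increases with $l$.

Any tree has at most $n-l$ spans of length at least $l$. To see this, contract a minimal such span to a leaf. At most $n-l+1$ leaves, and hence at most $n-l-1$ spans, remain. Chains attain all these bounds at once, so every chain is optimal for $p^\circ$.

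Let $Z\subset\R^N$ consist of the vectors whose entries sum to zero over the spans of each length. Its dimension is $\sum_{l=2}^{n-1}(n-l)=\binom{n-1}2$. For any spans $[i,j]$ and $[i+1,j+1]$, there are two chains that differ only in these spans. So the differences of indicator vectors of chains span $Z$. We may therefore choose, linearly in $z\in Z$, a signed measure $\nu_z$ on chains with total mass zero and marginals $z$. For $z$ on a small sphere in $Z$, both $p^\circ+\nu_z$ and $p^\circ-\nu_z$ are posteriors.

If $d<\dim Z$, the Borsuk--Ulam theorem shows that a continuous scorer gives some such pair the same scores. The decoder returns the same tree for both. Comparing that tree with the best chain for each posterior shows that the two regrets sum to at least
\[
\frac1{n-2}\Big(\max_{\text{chains }T}\ip z{\one_T}-\min_{\text{chains }T}\ip z{\one_T}\Big).
\]
This is positive, because $z$ is a nonzero vector in the span of the differences of chains. By compactness it has a positive lower bound on the sphere, which does not depend on the scorer. Part~2 of \S\ref{app:lower} extends the conclusion to convex scorers. \qed

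\end{document}
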